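\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{example}{\textbf{Example}}
\newtheorem{algorithm}{\textbf{Algorithm}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\tw}{\tilde{\mathbf{w}}}
\newcommand{\hw}{\hat{\mathbf{w}}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rank}{rank}

\title{\LARGE \bf Generalized Network Tomography for All Weights:\\ Identifiability and the Optimal Number of Paths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalized network tomography asks for the distributions of $N$ independent link delays $X$, given a binary matrix $A$ and separate samples of the components of $Y=AX$. Thoppe's recovery theorem for generalized hyperexponential links assumes generic, pairwise distinct weight vectors and a side condition checked only by simulation. We remove these assumptions. With $d+1$ exponential stages, all weight vectors are identifiable if and only if the kernel of $A$ has no non-zero integer vector with entries in $[-d,d]$. Mixtures of exponentials, even with unknown rates and numbers of stages, are identifiable if and only if the columns of $A$ have distinct subset sums. We then find how many paths a given accuracy requires. For mixtures of exponentials, with no separation between links, $(1+o(1))\max\{N/k,\,2N/\log_2N\}$ paths are necessary and sufficient for a worst-case error of $O(L^{-1/(4k-2)})$ from $L$ samples per path. The lower bound uses the Borsuk--Ulam theorem, and the paths are built from the lines of a finite affine plane.
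\end{abstract}

\section{Introduction}

Network tomography, which goes back to Vardi \cite{Vardi}, infers the internal behavior of a network from aggregate measurements. In delay tomography, $X$ is a vector of $N$ independent link delays, $A$ is a binary path-link matrix, and $Y=AX$ is the vector of path delays. See \cite{Castro} for a survey and \cite{CCB} for identifiability from the joint distribution of $Y$.

Unicast probes reveal only the marginals of $Y$. For unrestricted link distributions, at least $N$ marginals are then needed \cite[Thm.~2.1]{CC}, so using fewer paths requires a model. Xia and Tse \cite{XT} studied exponential links and mixtures of exponentials, mainly through likelihood methods. Thoppe \cite{T1,T2} named the marginal problem generalized network tomography and treated generalized hyperexponential (GH) links with known stage parameters. His main result is that the weights can be estimated consistently if every two columns of $A$ are linearly independent, provided that i) the weight vectors are generic and pairwise distinct and ii) no spurious root of the polynomial system of one path occurs among the roots for another. Condition ii) is supported there by simulation, and no rate is stated. Condition i) excludes any network with two identical links, and the result gives no uniform guarantee for similar links.

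In this paper we allow links to be similar or identical. Theorem~\ref{thm:main} gives a necessary and sufficient condition on $A$ for identifiability, with rates of estimation, on a scale of parameter classes. The smallest class is generic, and there we obtain Thoppe's conclusion without ii) and at the rate $L^{-1/2}$, where $L$ is the number of samples per path. The largest class is the entire GH model. Theorem~\ref{thm:paths} determines the trade-off between paths and accuracy. For hyperexponential links, the least number of paths that permits a worst-case error of $O(L^{-1/(4k-2)})$ is
\[
(1+o(1))\max\{N/k,\;2N/\log_2N\},
\]
uniformly in $k$. With fewer than $N/k$ paths the error is at least of order $L^{-1/(4k+2)}$. Theorem~\ref{thm:unknown} shows that the same holds when the stage parameters are unknown and vary between links.

We draw on two other subjects. The exponent $1/(4k-2)$ is known for $k$-component mixtures \cite{HK,WY}. Our Lemma~\ref{lem:cluster} is a moment comparison inequality of the kind used there and, for complex atoms, in \cite{HMLM}. In our problem $k$ depends on $A$, and the task is to find its best value. Our condition on $A$ is that of the coin weighing problem, whose threshold $2N/\log_2N$ is due to Erd\H{o}s and R\'enyi \cite{ER}, Lindstr\"om \cite{L64}, and Cantor and Mills \cite{CM}. From Lindstr\"om \cite{L71} we take the idea of reading a block of unknowns as the digits of one integer. His blocks are decoded one after another. To keep errors from passing between blocks, we give a construction that decodes each block separately.

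Section~\ref{sec:model} states the problem and Section~\ref{sec:rep} represents GH distributions by polynomials. Sections~\ref{sec:scheme} and \ref{sec:opt} develop the estimator and prove its optimality. Section~\ref{sec:univ} treats unknown stages. Examples and a discussion follow in Sections~\ref{sec:ex} and \ref{sec:disc}.

\section{Model and Problem Description}
\label{sec:model}

We write $[n]=\{1,\dots,n\}$. The norm $\|\cdot\|$ is Euclidean, and a polynomial is identified with its coefficient vector. The moment generating function (MGF) of $X$ is $\mathbb{E}e^{-tX}$ and its $n$th cumulant is $\kappa_n(X)$. Positive constants $c,C$ may change from line to line. They may depend on $A$ and on the parameter set, but never on $L$.

Fix $d\ge1$ and $0<\lambda_1<\dots<\lambda_{d+1}$, and put $\mu_s=1/\lambda_s$. For $\omega\in\mathbb{R}^{d+1}$ with $\sum_s\omega_s=1$, let
\[
f_\omega(u)=\sum_{s=1}^{d+1}\omega_s\lambda_se^{-\lambda_su},\qquad u\ge0 .
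\]
The set of GH weight vectors is $\mathcal{W}=\{\omega:f_\omega\ge0\}$. It is closed and convex. It is also bounded, since $f_\omega$ has $L^1$ norm one and norms in finite dimension are equivalent. If all $\omega_s>0$, the distribution is called hyperexponential.

The delays $X_1,\dots,X_N$ are independent with densities $f_{\w_1},\dots,f_{\w_N}$, where $\w=(\w_1,\dots,\w_N)\in\mathcal{W}^N$. The known matrix $A\in\{0,1\}^{m\times N}$ has columns $\ba_j$ and no zero row. Path $i$ is $p_i=\{j:a_{ij}=1\}$, and $N_i=|p_i|$. We observe $L$ IID samples of each $Y_i=\sum_{j\in p_i}X_j$, independently across paths. For $K\subset\mathcal{W}^N$, the minimax risk is
\[
R_L(K)=\inf_{\hw}\sup_{\w\in K}\mathbb{E}\|\hw-\w\|,
\]
where estimators take values in $\mathcal{W}^N$. By equivalence of norms, this loss is comparable to the largest sup-norm error in the link distribution functions.

\begin{definition}
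Let $V(r,h)$ be the set of vectors in $\{0,\dots,r\}^N$ with at most $h$ non-zero entries. A matrix with $N$ columns is \emph{$(r,h)$-detecting} if it is injective on $V(r,h)$.
\end{definition}

As in \cite{T1}, call $A$ \emph{$h$-identifiable} if any $2h$ or fewer of its columns are linearly independent. Such a matrix is $(r,h)$-detecting for every $r$. A binary matrix is $(1,1)$-detecting exactly when it is $1$-identifiable. It is $(r,N)$-detecting exactly when its kernel has no non-zero integer vector with entries in $[-r,r]$.

\begin{definition}
Given $r$ and $h$, we say that $A$ has \emph{width at most $k$} if its real row space contains the rows of an $(r,h)$-detecting integer matrix $B$ with at most $k$ non-zero entries in each row.
\end{definition}

This implies that $A$ is $(r,h)$-detecting. Conversely, taking $B=A$ shows that a detecting $A$ has width at most $\max_iN_i$.

\section{Representing Distribution Functions}
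\label{sec:rep}

Associate with $\omega$ the \emph{link polynomial}
\[
P_\omega(z)=\sum_s\omega_s\ell_s(z),\qquad \ell_s(z)=\prod_{s'\ne s}(z-\mu_{s'}).
\]
By Lagrange interpolation, this is an affine bijection from the hyperplane $\sum_s\omega_s=1$ to the monic real polynomials of degree $d$. Its inverse is
\begin{equation}
\omega_s=P_\omega(\mu_s)/\ell_s(\mu_s).\label{eq:weights}
\end{equation}
Let $z_1,\dots,z_d\in\mathbb{C}$ be the zeros of $P_\omega$. The Laplace transform of $f_\omega$ is
\begin{equation}
\sum_s\frac{\omega_s}{1+\mu_st}
=\frac{(-t)^dP_\omega(-1/t)}{\prod_s(1+\mu_st)}
=\frac{\prod_l(1+z_lt)}{\prod_s(1+\mu_st)}.\label{eq:mgf}
\end{equation}
Taking logarithms, a variable $X$ with density $f_\omega$ has
\begin{equation}
\frac{\kappa_n(X)}{(n-1)!}=\sum_s\mu_s^n-\sum_lz_l^n.\label{eq:cum}
\end{equation}

Call $\omega$ \emph{regular} if $f_\omega(u)\ge ce^{-\lambda_1u}$ for some $c>0$ and all $u\ge0$. Put $J=(0,\mu_{d+1})$.

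\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item The inequality defining a regular $\omega$ holds, with one constant, on a neighborhood of $\omega$.
\item If all $\omega_s>0$, then $\omega$ is regular and its zeros can be ordered so that $\mu_1>z_1>\mu_2>\dots>z_d>\mu_{d+1}$.
\item If all zeros of $P_\omega$ lie in $J$, then $\omega$ is regular.
\end{enumerate}
\end{lemma}
\begin{proof}
Part 1 follows from $|f_\omega(u)-f_{\omega'}(u)|\le C\|\omega-\omega'\|e^{-\lambda_1u}$. In part 2, regularity is clear, and by \eqref{eq:weights} the numbers $P_\omega(\mu_s)$ alternate in sign. In part 3, \eqref{eq:mgf} is the product of $1/(1+\mu_1t)$ and the factors
\[
\frac{1+z_lt}{1+\mu_{l+1}t}=\frac{z_l}{\mu_{l+1}}+\frac{1-z_l/\mu_{l+1}}{1+\mu_{l+1}t}.
\]
Each factor is the MGF of a distribution with mass $z_l/\mu_{l+1}$ at $0$. Hence $f_\omega(u)\ge\lambda_1e^{-\lambda_1u}\prod_l(z_l/\mu_{l+1})$.
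\end{proof}

Write $P_j=P_{\w_j}$, with zeros $z_{j1},\dots,z_{jd}$. Let $v(z;\w)$ be the vector whose $j$th entry is the multiplicity of $z$ as a zero of $P_j$. For $r\in[d]$ and $h\in[N]$, define
\[
\Theta(r,h)=\{\w\in\mathcal{W}^N: v(z;\w)\in V(r,h)\ \ \forall z\in\mathbb{C}\}.
\]
Thus no link has a zero of multiplicity above $r$, and no zero is shared by more than $h$ links. These sets are open in $\mathcal{W}^N$ by continuity of zeros. Three cases matter most.
\begin{itemize}
\item $\Theta(1,1)$ is the set where $\prod_jP_j$ has non-zero discriminant. It is dense and has full measure in $\mathcal{W}^N$.
\item $\Theta(1,N)$ imposes no relation between different links. It contains every hyperexponential tuple.
\item $\Theta(d,N)=\mathcal{W}^N$ is the entire GH model.
\end{itemize}

We also measure error in the zeros, by the metric
\[
D(\w,\tw)=\max_j\min_{\pi}\max_l|z_{jl}-\tilde z_{j\pi(l)}|,
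\]
where $\pi$ runs over the permutations of $[d]$. The zeros are bounded on $\mathcal{W}$, so \eqref{eq:weights} gives $\|\w-\tw\|\le CD(\w,\tw)$. Let $R^D_L(K)$ be the minimax risk for the loss $D$.

\section{Distribution Tomography Scheme}
\label{sec:scheme}

We first turn the samples into one system of equations for the power sums of all the zeros. We then show that a detecting matrix assigns the zeros to the links in a stable way.

\subsection{Construction of the Power Sum System}

Define the polynomial map
\[
\Phi(\w)=\Big(\sum_{j=1}^N\ba_j\sum_{l=1}^dz_{jl}^n\Big)_{n=1}^{2dN}
\]
and the \emph{path polynomials} $\Pi_i=\prod_{j\in p_i}P_j$. By \eqref{eq:mgf} and Newton's identities, each of the following determines the others: the marginals of $Y$, the polynomials $\Pi_i$, the function $z\mapsto Av(z;\w)$, and the vector $\Phi(\w)$.

By \eqref{eq:cum}, the $(i,n)$ entry of $\Phi(\w)$ is
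\begin{equation}
N_i\sum_s\mu_s^n-\kappa_n(Y_i)/(n-1)!.\label{eq:entry}
\end{equation}
Let $\hat\Phi$ be obtained by using the cumulants of the empirical distributions in \eqref{eq:entry}. Given a compact $K\subset\mathcal{W}^N$, let $\hw$ be a measurable minimizer of $\|\Phi(\cdot)-\hat\Phi\|$ over $K$.

\begin{lemma}\label{lem:est}
$\sup_{\w\in K}\mathbb{E}\|\Phi(\hw)-\Phi(\w)\|\le CL^{-1/2}$.
\end{lemma}
\begin{proof}
Minimality gives $\|\Phi(\hw)-\Phi(\w)\|\le2\|\hat\Phi-\Phi(\w)\|$. Since $f_\omega(u)\le Ce^{-\lambda_1u}$ on $\mathcal{W}$, each moment of $Y_i$ is bounded uniformly in $\w$. So each sample moment has variance $O(1/L)$ and has bounded moments of every order. A cumulant is a fixed polynomial in the moments. The mean value theorem and the Cauchy--Schwarz inequality now give $\mathbb{E}\|\hat\Phi-\Phi(\w)\|\le CL^{-1/2}$.
\end{proof}

\subsection{Parameter Matching using Detecting Matrices}

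We state the matching step for signed measures, as these are needed in Section~\ref{sec:univ}. Let $\nu_j,\tilde\nu_j$, $j\in[N]$, be finitely supported integer-valued measures on the disc $|z|\le R$, with $\nu_j(\mathbb{C})=\tilde\nu_j(\mathbb{C})$. Suppose that each has total variation at most $p\in\mathbb{N}$ and at most $r$ atoms in any closed disc of radius $\sigma\in(0,1)$. Put
\[
\delta=\max_{n\in[2pN]}\Big\|\sum_j\ba_j\int z^n\,d(\nu_j-\tilde\nu_j)\Big\|.
\]
An \emph{$\eps$-cluster} is a connected component of the union of the open discs of radius $\eps$ centered at the atoms of these $2N$ measures. Its diameter is at most $4pN\eps$.

\begin{lemma}\label{lem:cluster}
Let $b$ be an integer vector in the row space of $A$ with at most $k$ non-zero entries. There is $C_0$, depending only on $A,b,k,p,r,R,\sigma$, such that if $C_0\delta^{1/(2rk-1)}<\eps\le\sigma$, then every $\eps$-cluster $\Omega$ satisfies
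\[
\sum_jb_j\nu_j(\Omega)=\sum_jb_j\tilde\nu_j(\Omega).
\]
\end{lemma}
\begin{proof}
Let $\zeta=\sum_jb_j(\nu_j-\tilde\nu_j)$. Since $b$ is a combination of rows of $A$, the moments of $\zeta$ of orders $0,\dots,2pN$ have modulus at most $C\delta$. Moreover, $\zeta$ has at most $2pN$ atoms, and at most $2rk$ of them lie in any disc of radius $\sigma$. Let $G$ be the monic polynomial whose zeros are these atoms, each taken once. Then
\[
G(z)\int\frac{d\zeta(u)}{z-u}=\int\frac{G(z)-G(u)}{z-u}\,d\zeta(u).
\]
The integrand on the right is a polynomial in $u$ of degree less than $2pN$, with bounded coefficients for $|z|\le R+1$. So the right side has modulus at most $C\delta$ there.

A point $z\in\partial\Omega$ is at distance at least $\eps$ from every atom. Hence $|G(z)|\ge\eps^{2rk}\sigma^{2pN}$. The boundary $\partial\Omega$ consists of finitely many circular arcs, of total length at most $4\pi pN\eps$. The residue theorem gives
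\[
|\zeta(\Omega)|=\frac1{2\pi}\Big|\oint_{\partial\Omega}\int\frac{d\zeta(u)}{z-u}\,dz\Big|\le C\delta\eps^{1-2rk}.
\]
This is less than $1$ if $C_0$ is large enough. As $\zeta(\Omega)$ is an integer, it is zero.
\end{proof}

\begin{theorem}\label{thm:main}
Let $r\in[d]$ and $h\in[N]$, and let $K\subset\Theta(r,h)$ be compact.
\begin{enumerate}
\item The marginals of $Y$ determine every $\w$ within $\Theta(r,h)$ if and only if $A$ is $(r,h)$-detecting.
\item If $A$ is $(r,h)$-detecting with width at most $k$, then
\[
\sup_{\w\in K}\mathbb{E}\,D(\hw,\w)\le CL^{-1/(4rk-2)}.
\]
The same bound holds for $\mathbb{E}\|\hw-\w\|$.
\item If $A$ is $h$-identifiable, then
\[
\sup_{\w\in K}\mathbb{E}\|\hw-\w\|\le CL^{-1/2}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Part 1.} The marginals determine $Av(z;\w)$ for all $z$. If $A$ is detecting, they determine $v(z;\w)$ and hence every $P_j$.

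Conversely, suppose that $Av=Av'$ for distinct $v,v'\in V(r,h)$. After subtracting their entrywise minimum, we may assume that their supports are disjoint. Choose $\alpha\ne\alpha'$ in $J$. Choose monic $Q_j$ of degree $d-v_j-v_j'$ such that $\prod_jQ_j$ has simple zeros, all in $J\setminus\{\alpha,\alpha'\}$. Put
\begin{align*}
P_j&=(z-\alpha)^{v_j}(z-\alpha')^{v_j'}Q_j,\\
\tilde P_j&=(z-\alpha')^{v_j}(z-\alpha)^{v_j'}Q_j.
\end{align*}
By Lemma~\ref{lem:basic}, these define two distinct points of $\Theta(r,h)$. Their path polynomials agree.

\emph{Part 2.} Let $\nu_j$ count the zeros of $P_j$ with multiplicity. There is $\sigma\in(0,1)$ such that $(\nu_j(\Delta))_j\in V(r,h)$ for all $\w\in K$ and all closed discs $\Delta$ of radius $\sigma$. Indeed, otherwise there are counterexamples whose parameters tend to some $\w\in K$ and whose discs shrink to a point $z$. Their count vectors are eventually bounded entrywise by $v(z;\w)$. They then lie in $V(r,h)$, a contradiction.

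Take $\w,\tw\in K$ and apply Lemma~\ref{lem:cluster}, with $p=d$, to every row of the matrix $B$ in the definition of width. Let $C_0$ be the largest of the resulting constants, and suppose that
\[
C_0\delta^{1/(2rk-1)}<\eps\le\sigma/(4dN).
\]
Each $\eps$-cluster $\Omega$ lies in a disc of radius $\sigma$. Thus $(\nu_j(\Omega))_j$ and $(\tilde\nu_j(\Omega))_j$ lie in $V(r,h)$. They have the same image under $B$, so they are equal. Matching the zeros of $P_j$ and $\tilde P_j$ within each cluster gives $D(\w,\tw)\le4dN\eps$. Letting $\eps$ decrease, we obtain
\[
D(\w,\tw)\le C\|\Phi(\w)-\Phi(\tw)\|^{1/(2rk-1)}.
\]
If no admissible $\eps$ exists, then $\delta\ge c$, and this inequality holds because $D$ is bounded. Lemma~\ref{lem:est} and Jensen's inequality complete the proof of part 2.

\emph{Part 3.} We show that the derivative of $\Phi$ is injective at each $\w\in\Theta(r,h)$. A tangent vector is a tuple of polynomials $\dot P_j$ of degree less than $d$. For large $|z|$,
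\[
\log\big(P_j(z)/z^d\big)=-\sum_{n\ge1}\frac{z^{-n}}{n}\sum_lz_{jl}^n .
\]
So if the derivative vanishes on $(\dot P_j)$, then $\sum_j\ba_j\dot P_j/P_j=O(|z|^{-2dN-1})$. This rational function has a denominator of degree at most $dN$, and therefore vanishes identically. At any point, at most $h$ of its terms have a pole, and their columns are independent. Hence no $\dot P_j/P_j$ has a pole, which forces $\dot P_j=0$.

By part 1, $\Phi$ is also injective on $K$. It follows that $\|\w-\tw\|\le C\|\Phi(\w)-\Phi(\tw)\|$ on $K$. Indeed, a sequence of pairs violating this for larger and larger $C$ has a convergent subsequence. Distinct limits contradict the injectivity of $\Phi$, and equal limits contradict that of its derivative. Now apply Lemma~\ref{lem:est}.
\end{proof}

In the generic setting of \cite{T1}, no prior restriction to a set $K$ is needed.

\begin{corollary}\label{cor:generic}
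Let $A$ be $1$-identifiable and compute $\hw$ over $\mathcal{W}^N$. For every $\w\in\Theta(1,1)$, we have $\mathbb{E}\|\hw-\w\|\le C_{\w}L^{-1/2}$.
\end{corollary}
\begin{proof}
Suppose that $\Phi(\tw)=\Phi(\w)$. As $A$ has no zero column, each of the $dN$ distinct zeros of $\prod_jP_j$ is a zero of $\prod_j\tilde P_j$. So $\tw\in\Theta(1,1)$, and hence $\tw=\w$. The last paragraph of the preceding proof now applies with $\w$ fixed and $\tw$ ranging over $\mathcal{W}^N$.
\end{proof}

This covers matrices to which the argument of \cite{T1} does not apply. By \eqref{eq:mgf}, the candidate weight vectors found there for path $i$ correspond to the monic divisors of $\Pi_i$ of degree $d$. Suppose that $d\ge2$, that $\w\in\Theta(1,1)$, and that two paths share two links. One zero of the first link and $d-1$ zeros of the second give a spurious candidate common to both paths. Thus condition ii) of the introduction fails at every such $\w$.

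The estimator can be summarized as follows.

\begin{algorithm} \textbf{Power sum tomography}
\begin{enumerate}
\item For each path, compute the first $2dN$ empirical cumulants.
\item Form $\hat\Phi$ from \eqref{eq:entry}.
\item Return a minimizer $\hw$ of $\|\Phi(\cdot)-\hat\Phi\|$ over $K$.
\end{enumerate}
\end{algorithm}

\section{Optimality}
\label{sec:opt}

From now on $h=N$, so that any number of links may coincide. We prove a lower bound for every matrix and then construct matrices that meet it.

\subsection{Lower Bounds on the Risk}

Fix a regular $\omega^\circ$ and put $\w^\circ=(\omega^\circ,\dots,\omega^\circ)$. In this subsection, $K\subset\mathcal{W}^N$ is any set that contains a neighborhood of $\w^\circ$.

\begin{lemma}\label{lem:lecam}
Let $n,b\ge1$. Suppose that $\w_\eps,\tw_\eps\to\w^\circ$ as $\eps\downarrow0$, and that their path polynomials differ by $O(\eps^n)$. If $\|\w_\eps-\tw_\eps\|\ge c\eps^b$, then $R_L(K)\ge cL^{-b/(2n)}$ for large $L$. The same holds for $D$ and $R_L^D$.
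\end{lemma}
\begin{proof}
For a real polynomial $\Pi$ of degree at most $dN_i$, let $g_\Pi$ be the function with Laplace transform
\[
(-t)^{dN_i}\Pi(-1/t)\Big/\prod_s(1+\mu_st)^{N_i}.
\]
The map $\Pi\mapsto g_\Pi$ is linear, and $g_{\Pi_i}$ is the density of $Y_i$. The $\ell_s$ span the polynomials of degree at most $d$, so their $N_i$-fold products span those of degree at most $dN_i$. For such a product, $g_\Pi$ is a convolution of $N_i$ exponential densities with rates at least $\lambda_1$. By linearity, every $\Pi$ satisfies
\[
|g_\Pi(u)|\le C\|\Pi\|\,u^{N_i-1}e^{-\lambda_1u}.
\]
Near $\w^\circ$, Lemma~\ref{lem:basic} gives $g_{\Pi_i}(u)\ge cu^{N_i-1}e^{-\lambda_1u}$. Hence $|g_{\tilde\Pi_i}/g_{\Pi_i}-1|\le C\eps^n$. The $\chi^2$ divergence for one sample, and therefore the Kullback--Leibler divergence, is $O(\eps^{2n})$.

Take $\eps=c'L^{-1/(2n)}$ with $c'$ small. By additivity and Pinsker's inequality, the two distributions of the full data are within $1/2$ in total variation. Le Cam's two-point argument \cite[Ch.~2]{Tsy} then bounds the risk below by a constant times the distance between the two parameters.
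\end{proof}

\begin{theorem}\label{thm:lower}
Suppose that $N>k\rank A$ for an integer $k\ge1$, and that $P_{\omega^\circ}$ has a real zero $z_0$ of multiplicity $r\ge1$. Then for large $L$,
\begin{align}
R_L(K)&\ge cL^{-1/(4k+2)},\label{eq:low1}\\
R_L^D(K)&\ge cL^{-1/(4rk+2r)},\label{eq:low2}\\
R_L(K)&\ge cL^{-1/(2rk+2)}.\label{eq:low3}
\end{align}
\end{theorem}
\begin{proof}
Write $P_{\omega^\circ}=(z-z_0)^rQ$. With powers taken entrywise, consider
\[
x\mapsto(Ax,Ax^3,\dots,Ax^{2k-1}).
\]
This is an odd continuous map from the unit sphere of $\mathbb{R}^N$ to a space of dimension $k\rank A\le N-1$. By the Borsuk--Ulam theorem \cite{Mat}, it has a zero $x$. Put
\[
P_j^\pm=\big((z-z_0)^r\pm\eps^rx_j\big)Q .
\]
For small $\eps$, these define two points of $K$. Since $x\ne0$, their weights differ by at least $c\eps^r$ and their distance $D$ is at least $c\eps$.

On each path, the odd power sums of $(x_j)_{j\in p_i}$ vanish up to order $2k-1$. By Newton's identities and induction, so do the odd elementary symmetric functions $e_n$ of these numbers. Therefore
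\[
\Pi_i^+-\Pi_i^-=2Q^{N_i}\sum_{n\text{ odd}}\eps^{rn}e_n\,(z-z_0)^{r(N_i-n)}
\]
is $O(\eps^{r(2k+1)})$. Lemma~\ref{lem:lecam} gives \eqref{eq:low1} and \eqref{eq:low2}.

For \eqref{eq:low3} we use the Rado--Horn theorem \cite{Horn}: a finite family of vectors splits into $k$ independent sets if every subfamily $T$ has $|T|\le k\dim\operatorname{span}T$. Choose a minimal $S\subset[N]$ such that $|S|>k\dim E$, where $E=\operatorname{span}\{\ba_j:j\in S\}$. Fix $j_0\in S$. By minimality, $S\setminus\{j_0\}$ splits into independent sets $S_1,\dots,S_k$. Their total size is at least $k\dim E$, so each is a basis of $E$.

Choose $rk$ distinct real numbers $\theta_{bl}$, $b\in[k]$, $l\in[r]$. Define an array $x\in\mathbb{R}^{N\times r}$ by $x_{jl}=\theta_{bl}$ for $j\in S_b$, and $x_{jl}=0$ otherwise. Consider
\[
\Psi(y)=\Big(\sum_{j\in S}\ba_j\sum_{l=1}^ry_{jl}^n\Big)_{n=1}^{rk}\in E^{rk}.
\]
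Its derivative at $x$, in the variables with $j\in S\setminus\{j_0\}$, is
\[
\dot y\mapsto\Big(n\sum_{b,l}\theta_{bl}^{\,n-1}\sum_{j\in S_b}\dot y_{jl}\ba_j\Big)_{n=1}^{rk}.
\]
This is bijective, because the $S_b$ are bases and the Vandermonde matrix of the $\theta_{bl}$ is invertible. By the implicit function theorem, a small change in $x_{j_01}$ can be compensated by these variables, with all other entries fixed. We obtain $y$ with $\Psi(y)=\Psi(x)$ and $\sum_ly_{j_0l}\ne\sum_lx_{j_0l}$.

Put $P_j=Q\prod_l(z-z_0-\eps x_{jl})$, and define $\tilde P_j$ in the same way from $y$. On every path, the two arrays have the same first $rk$ power sums. So the path polynomials differ by $O(\eps^{rk+1})$. The coefficients of $z^{d-1}$ in $P_{j_0}$ and $\tilde P_{j_0}$ differ by a non-zero multiple of $\eps$. Lemma~\ref{lem:lecam} gives \eqref{eq:low3}.
\end{proof}

In particular, there is a gap in the possible rates near identical hyperexponential links. If $\rank A=N$, Theorem~\ref{thm:main} gives the rate $L^{-1/2}$. For every other matrix, no estimator does better than $L^{-1/6}$.

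\subsection{Choice of Paths}

Fix $r$ and put $\beta=r+1$. The next construction uses the standard incidence identity for a net of lines in an affine plane; see \cite{Bruck}.

\begin{lemma}\label{lem:design}
Let $M=\lceil N/k\rceil$ and suppose that $\beta^{k-1}\le\sqrt M$. There is an $(r,N)$-detecting binary matrix of width at most $k$ with $N$ columns and at most $M+4\beta^{k-1}\sqrt M$ rows.
\end{lemma}
\begin{proof}
Choose a prime $q\in[\sqrt M,2\sqrt M]$ and a set $U\subset\mathbb{F}_q^2$ of $M$ points. Index the links by pairs $(y,n)$ with $y\in U$ and $0\le n<k$. For each $n$, choose $\beta^n$ slopes in $\mathbb{F}_q$, and let $\mathcal{L}_n$ be the set of all lines with these slopes. We use two kinds of rows.
\begin{itemize}
\item For each $n$ and each line in $\mathcal{L}_n$, a \emph{line row} contains the links $(y,n)$ with $y$ on that line.
\item For each $y\in U$, a \emph{point row} contains the links $(y',n)$ such that $y'\ne y$ and the line through $y$ and $y'$ belongs to $\mathcal{L}_n$.
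\end{itemize}
There are $M+q\sum_{n<k}\beta^n\le M+4\beta^{k-1}\sqrt M$ rows.

Fix $y\in U$. Add the line rows of all lines through $y$, for all $n$, and subtract the point row of $y$. Two distinct points lie on exactly one line, so every link $(y',n)$ with $y'\ne y$ cancels. The link $(y,n)$ is left with coefficient $\beta^n$. These $M$ combinations form an integer matrix $B$ with $k$ non-zero entries per row, and
\[
(Bv)_y=\sum_{n<k}\beta^nv_{(y,n)} .
\]
By uniqueness of base-$\beta$ expansions, $B$ is injective on vectors with entries in $\{0,\dots,r\}$. Finally, delete $kM-N$ columns and any zero rows.
\end{proof}

Let $m_r(N,\gamma)$ be the least number of rows of a binary matrix with $N$ columns for which $R_L(K)=O(L^{-\gamma})$ on every compact $K\subset\Theta(r,N)$. Define $m_r^D(N,\gamma)$ in the same way from $R^D_L$.

\begin{theorem}\label{thm:paths}
Fix $d$ and $r\in[d]$. For an integer $k\ge1$, put
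\[
m^*=\max\{N/k,\;2N/\log_{r+1}N\}.
\]
The following hold as $N\to\infty$, uniformly in $k$ and $\gamma$.
\begin{enumerate}
\item If $r=1$ and $\frac1{4k+2}<\gamma\le\frac1{4k-2}$, then
\[
m_1(N,\gamma)=(1+o(1))m^*.
\]
\item If $\frac1{4rk+2r}<\gamma\le\frac1{4rk-2}$, then
\[
m_r^D(N,\gamma)=(1+o(1))m^*.
\]
\item If $\gamma=\frac1{4rk-2}$, then
\[
(\tfrac12-o(1))m^*\le m_r(N,\gamma)\le(1+o(1))m^*.
\]
\end{enumerate}
The upper bounds are attained by directed paths in an acyclic network with $N$ links, parallel links being allowed.
\end{theorem}
\begin{proof}
\emph{Lower bounds.} If the risk tends to zero on every two-point subset of $\Theta(r,N)$, then $A$ is $(r,N)$-detecting by Theorem~\ref{thm:main}. We recall the entropy bound for such matrices \cite{ER,Pip}. Let $v$ be uniform on $\{0,\dots,r\}^N$. An integer random variable of variance $s^2$ has entropy at most $\frac12\log(2\pi e(s^2+\frac1{12}))$, and each $(Av)_i$ has variance $O(N)$. Since $Av$ determines $v$,
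\[
N\log\beta\le m\big(\tfrac12\log N+O(1)\big).
\]
Thus $m\ge(2-o(1))N/\log_\beta N$.

Next choose $\omega^\circ$ with all zeros in $J$, one of multiplicity $r$ and the others simple. It is regular, and $\w^\circ$ has a compact neighborhood $K\subset\Theta(r,N)$. If $m<N/k$, then \eqref{eq:low1} and \eqref{eq:low2} exclude the rates in parts 1 and 2. If $m<N/(2k)$, then \eqref{eq:low3}, with $2k$ in place of $k$, gives $R_L(K)\ge cL^{-1/(4rk+2)}$. This excludes the rate in part 3.

\emph{Upper bounds.} Apply Lemma~\ref{lem:design} with $k$ replaced by
\[
k'=\min\big\{k,\lfloor\log_\beta(\sqrt N/\log N)\rfloor\big\}.
\]
Then $M=\lceil N/k'\rceil=(1+o(1))m^*$. Since $M\ge cN/\log N$, we have $\beta^{k'}/\sqrt M=O(1/\sqrt{\log N})$. The matrix therefore has at most $(1+o(1))m^*$ rows and width at most $k$. Theorem~\ref{thm:main} gives the required rates.

\emph{Realization in a network.} Let $n=\lceil\log^2N\rceil$ and $T=\lceil N/(n+1)\rceil$. Take nodes $0,\dots,T$, and join each node to the next by $n+1$ parallel links labeled $0,\dots,n$. Probe each link with label $0$ by itself. Now take the matrix just constructed, with $T$ columns in place of $N$. For each of its rows and each $b\in[n]$, probe the path from $0$ to $T$ that uses label $b$ at the steps belonging to the row and label $0$ elsewhere.

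Subtracting the one-link rows leaves $n$ copies of that matrix on disjoint sets of links. So the width is at most $k$. The number of paths is at most
\[
T+(1+o(1))\,n\max\{T/k,\,2T/\log_\beta T\}=(1+o(1))m^*.
\]
There are at most $n$ surplus links. Delete that many links with non-zero labels, and reroute their paths over label $0$. This does not increase the width.
\end{proof}

The intervals in part 1 cover $(0,1/2]$. So for links with simple zeros, the number of paths is determined asymptotically for every exponent up to the parametric one.

\section{Universality}
\label{sec:univ}

So far the stage parameters have been known and common to all links. For mixtures of exponentials, neither assumption affects the answer.

Let $\mathcal{H}$ be the set of all finite mixtures of exponential distributions with positive weights, including single exponentials. For $0<\eta\le1/4$, let $\mathcal{H}_\eta$ consist of the mixtures whose weights are at least $\eta$ and whose stage means lie in $[\eta,1/\eta]$ and are at least $\eta$ apart. These restrictions concern each link by itself. Different links may have equal or nearly equal stages. As the loss we use $\max_j\sup_u|\hat F_j(u)-F_j(u)|$, where $F_j$ is the distribution function of $X_j$.

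\begin{theorem}\label{thm:unknown}
\begin{enumerate}
\item The marginals of $Y$ determine every tuple of link distributions within $\mathcal{H}^N$ if and only if $A$ is $(1,N)$-detecting, that is, its columns have distinct subset sums.
\item If such an $A$ has width at most $k$, the minimax risk on $\mathcal{H}_\eta^N$ is $O(L^{-1/(4k-2)})$.
\item For $\frac1{4k+2}<\gamma\le\frac1{4k-2}$, the least number of paths giving risk $O(L^{-\gamma})$ on $\mathcal{H}_\eta^N$ is, uniformly in $k$,
\[
(1+o(1))\max\{N/k,\;2N/\log_2N\}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Form the polynomial of link $j$ from its own stage means. Let $\nu_j$ put mass $1$ at each stage mean and mass $-1$ at each zero. Then $\nu_j$ has total mass $1$, and \eqref{eq:cum} reads
\[
\kappa_n(X_j)=(n-1)!\int z^n\,d\nu_j .
\]
By the interlacing in Lemma~\ref{lem:basic}, the vector
\[
\xi(u)=\big(\nu_j([u,\infty))\big)_{j\in[N]}
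\]
lies in $\{0,1\}^N$ for every real $u$. This is the finite case of Steutel's representation of exponential mixtures \cite{Ste}.

\emph{Part 1.} The marginals determine the moments of the finitely supported measure $\sum_j\ba_j\nu_j$. They therefore determine this measure, and hence $A\xi(u)$ for all $u$. If $A$ is detecting, they determine $\xi$, each $\nu_j$, and each MGF \eqref{eq:mgf}.

Otherwise, $Av=Av'$ for distinct binary vectors with disjoint supports. Give the links in the first support one distribution and those in the second another, both from $\mathcal{H}_\eta$. Exchanging the two distributions, with all other links fixed, leaves every marginal unchanged.

\emph{Part 2.} The class $\mathcal{H}_\eta$ is a finite union of compact parameter sets, with at most $1/\eta$ stages. By strict interlacing and compactness, there is $\sigma\in(0,1)$ such that the atoms of any one $\nu_j$ are more than $2\sigma$ apart. Put $p=\lceil2/\eta\rceil$, and fit the first $2pN$ cumulants of all paths by least squares over $\mathcal{H}_\eta^N$. Let $\tilde\nu_j$ and $\tilde\xi$ belong to the fitted distributions. The proof of Lemma~\ref{lem:est} gives $\mathbb{E}\delta\le CL^{-1/2}$.

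Apply Lemma~\ref{lem:cluster}, with $r=1$, to the rows of $B$, where
\[
C_0\delta^{1/(2k-1)}<\eps\le\sigma/(4pN).
\]
All atoms are real, so the clusters meet the real line in disjoint open intervals. Let $u$ lie outside these intervals. Summing over the clusters to its right gives $B\xi(u)=B\tilde\xi(u)$, and hence $\xi(u)=\tilde\xi(u)$. Applying this at both ends of each interval yields $\nu_j(\Omega)=\tilde\nu_j(\Omega)$ for every $j$ and every cluster $\Omega$.

A cluster contains at most one atom of each measure. So the atoms of $\nu_j$ and $\tilde\nu_j$ can be paired, with equal signs, at distance at most $4pN\eps$. The numbers of stages therefore agree, and the means and zeros differ by $O(\eps)$. By \eqref{eq:weights}, so do the weights, and hence the distribution functions. The loss is thus at most $C\delta^{1/(2k-1)}$. This bound is trivial if no admissible $\eps$ exists. Jensen's inequality gives the claim.

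\emph{Part 3.} The upper bound follows from part 2 and the matrices of Theorem~\ref{thm:paths}. The counterexample in part 1 lies in $\mathcal{H}_\eta^N$, so the entropy bound applies. Finally, $\mathcal{H}_\eta$ contains all mixtures with stage means $1,2$ and weights near $(\frac12,\frac12)$. On this subfamily, \eqref{eq:low1} forces $m\ge N/k$.
\end{proof}

\section{Examples}
\label{sec:ex}

\subsection{Network with Tree Topology}

\begin{example}
Pairwise distinct weights do not ensure identifiability. Take the two-leaf tree and the stage parameters used in \cite{T1}: $p_1=\{1,2\}$, $p_2=\{1,3\}$ and $(\lambda_1,\lambda_2,\lambda_3)=(1,3,5)$. The matrix is $1$-identifiable, but $\ba_1=\ba_2+\ba_3$. Consider the following weights.
\begin{center}
\begin{tabular}{|c|c|c|}
\hline
Link & $96\,\w_j$ & $96\,\tw_j$\\ \hline
1 & $(69,18,9)$ & $(46,36,14)$\\
2 & $(44,24,28)$ & $(66,12,18)$\\
3 & $(42,12,42)$ & $(63,6,27)$\\ \hline
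\end{tabular}
\end{center}
Under $\w$, the zeros of the three links are $\{\frac12,\frac7{30}\}$, $\{\frac23,\frac8{30}\}$ and $\{\frac23,\frac9{30}\}$. Under $\tw$, the zeros $\frac12$ and $\frac23$ are exchanged. All six weight vectors are positive and distinct, yet the path distributions agree.
\end{example}

\subsection{Networks with General Topology}

In the next two examples, $K$ is a compact neighborhood in $\Theta(1,N)$ of a tuple of identical hyperexponential links.

\begin{example}
Let
\[
A=\begin{pmatrix}1&1&0&1\\1&0&1&1\\0&1&1&1\end{pmatrix}.
\]
Its kernel is spanned by $(1,1,1,-2)$. So these three paths identify any four mixtures of exponentials, but they do not identify all GH links when $d\ge2$. The row space is spanned by $(1,-1,0,0)$, $(0,1,-1,0)$ and $(2,0,0,1)$, so the width is at most $2$. By Theorems~\ref{thm:main} and \ref{thm:lower}, $R_L(K)$ has exact order $L^{-1/6}$.
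\end{example}

\begin{example}
Use the construction of Lemma~\ref{lem:design} with $r=1$, $k=3$ and $U=\mathbb{F}_{101}^2$. It has $N=30603$ links and $10201+7\cdot101=10908$ rows. Its width is at most $3$, and $N>2\rank A$. Hence $R_L(K)$ has exact order $L^{-1/10}$, whatever the number of stages.
\end{example}

\section{Discussion}
\label{sec:disc}

When links may coincide, generalized network tomography becomes a coin weighing problem at each zero of the link polynomials. This gives an exact criterion for identifiability. For hyperexponential links and more than $(2+o(1))N/\log_2N$ paths, the best attainable rate is governed by the number of links per path used, $N/m$. It does not depend on the number of stages or on whether they are known.

Three questions remain open here. First, for signed weights with multiple zeros ($r\ge2$), our path count is asymptotically exact for the error in the zeros, but only within a factor of two for the error in the weights. Second, the rates describe the dependence on $L$ for a fixed network, and we have not bounded the growth of their constants with $N$. Third, the estimator solves a non-convex least squares problem, and we make no claim about its running time.

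\end{document}
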